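# Which Calibration Errors Can Be Made Truthful?

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghtalab, Qiao, Yang and Zhao showed that the smooth calibration error becomes truthful, up to a constant factor, when it is evaluated on a random subsample of the time steps. We characterize the calibration errors that admit any such repair. A repair must be truthful and, on every distribution, must charge the honest forecaster about as much as the original error did.

For an arbitrary error, the best achievable factor equals the largest factor by which extra information can hurt an honest forecaster. For errors defined by a family of tests, which include multicalibration, we prove that **subsampling is universal**: if any measure achieves a factor $\kappa$, then subsampling achieves $O(\kappa^2)$, and the square is necessary. A repair exists exactly when the tests satisfy an unconditional martingale difference (UMD) inequality. In particular, smooth multicalibration can be made truthful if and only if the groups have finite Littlestone dimension. For smooth calibration itself, $(1+\varepsilon)$-truthfulness costs the honest forecaster a factor of $\Theta(1/\varepsilon)$.

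## 1 Introduction

A forecaster who is graded by a calibration error can often lower it by misreporting, for instance by using predictable outcomes to cancel earlier noise. Haghtalab, Qiao, Yang and Zhao [HQYZ24] showed that the standard errors all have this defect. They call a measure *truthful* if reporting the true conditional probabilities approximately minimizes its expectation. They proved that the smooth calibration error [KF08] becomes truthful after subsampling.

Truthfulness alone is easy to obtain. One can add $\sqrt T$ to the error [HQYZ24], or ignore errors below a threshold and add a squared loss [GHH+26]. These modifications replace the honest forecaster's error by a different quantity. The subsampled smooth calibration error (SSCE) is notable because it stays at the scale of the honest forecaster's own sampling error on every distribution.

We make this requirement explicit. A measure is *$C$-faithful* to an error if it is never smaller than the error and, on every distribution, charges the honest forecaster at most $C$ times as much in expectation. These are quantitative forms of soundness and completeness. Finding such forms, and their trade-off with truthfulness, is the first open direction in [HQYZ24].

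We summarize the trade-off in one number. A measure has *distortion* $\kappa$ if, after rescaling, every strategy pays at least the honest forecaster's original error, and honesty pays at most $\kappa$ times that amount. The *price of truthfulness* of an error is the least distortion of any measure.

Auditors use many tests besides Lipschitz functions, such as bins, thresholds, kernels and subpopulations [HKRR18]. *Which of the resulting errors have a finite price? When subsampling fails, can a different repair succeed?* Our answer has three parts.

**Part I: An error can be made truthful exactly when information does not hurt.**

**Theorem 1.1.** *For every calibration error, the price of truthfulness equals the least $\kappa\ge1$ such that additional private information never multiplies the truthful forecaster's expected error by more than $\kappa$.*

The measure behind this theorem comes from a separation argument and is not explicit. The next part removes this drawback.

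**Part II: If any repair works, then subsampling works.** Let $\mathcal F$ be a family of tests of the context and the forecast. Write $\kappa(\mathcal F)$ for the price of its error, $\mathsf{Sub}_{\mathcal F}$ for the subsampled error, and $\beta(\mathcal F)$ for its UMD constant. Section 2 gives the definitions.

**Theorem 1.2 (Main Theorem).** *For every test family $\mathcal F$,*
$$\frac{\beta(\mathcal F)}{1152}\ \le\ \kappa(\mathcal F)\ \le\ \operatorname{dist}(\mathsf{Sub}_{\mathcal F})\ \le\ 420\,\beta(\mathcal F)^2 .$$
*If some measure is $\alpha$-truthful and $C$-faithful, then $\mathsf{Sub}_{\mathcal F}$ is $O(\alpha^2C^2)$-truthful and $O(\alpha C)$-faithful. There are families with arbitrarily large finite $\kappa(\mathcal F)$ and $\operatorname{dist}(\mathsf{Sub}_{\mathcal F})=\Omega(\kappa(\mathcal F)^2)$.*

This yields the taxonomy in Table 1. Below, $\rho(\mathcal F)$ is the least constant such that the $n$-step sequential Rademacher complexity of $\mathcal F$ is at most $\rho(\mathcal F)\sqrt n$ for all $n$.

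**Theorem 1.3.**

1. *Without contexts, if $\mathcal F$ contains the constant $1$, then both $\kappa(\mathcal F)$ and the best truthfulness factor of $\mathsf{Sub}_{\mathcal F}$ are $\Theta(\rho(\mathcal F))$.*
2. *Let a class of groups contain the whole population and have Littlestone dimension $d\in[2,\infty]$. The price of smooth multicalibration is $\Omega(\log d)$ and $O(\sqrt d)$. Both bounds are attained.*
3. *Smooth multicalibration against the linear functionals of a Banach space has finite price if and only if the space is UMD.*

| Calibration error | Price of truthfulness |
|---|---|
| Smooth calibration, bounded-kernel calibration | $\Theta(1)$ |
| Step calibration with $m$ thresholds | $\Theta(\sqrt{\log m})$ |
| Expected calibration error (ECE) with $m$ bins | $\Theta(\sqrt m)$ |
| ECE, step calibration | $\infty$ |
| Smooth multicalibration, all subsets of $k$ contexts | $\Theta(\log k)$ |
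| Smooth multicalibration, worst class of $N$ groups | $\Theta(\sqrt{\log N})$ |

*Table 1: Each family includes the constant tests. Each lower bound applies to all calibration measures.*

**Part III: Near-perfect truthfulness costs a factor of $\Theta(1/\varepsilon)$.**

**Theorem 1.4.** *Let $\mathcal F$ contain the constant $1$, and suppose $\rho(\mathcal F)<\infty$. For every $\varepsilon\in(0,1)$, an explicit measure is $(1+\varepsilon)$-truthful and $O(\rho(\mathcal F)/\varepsilon)$-faithful. Every measure that is $(1+\varepsilon)$-truthful and $C$-faithful has $C\ge 1/(2\varepsilon)$.*

Smooth calibration has $\rho\le2$, so its trade-off is determined up to a constant. In the first two settings of Theorem 1.3 we also obtain a dichotomy. Either faithful measures come arbitrarily close to perfect truthfulness, or none is truthful within any constant factor.

### 1.1 Related Work

**Truthful calibration.** The truthfulness of the SSCE [HQYZ24] is the special case of our upper bound for Lipschitz tests (Remark 5.3). Qiao and Zhao [QZ25] analyzed subsampled step calibration under smoothing, and used binary search to show that complete decision-theoretic measures cannot be truthful in general. The threshold entries of Table 1 are closely related to their results.

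Hartline, Hu and Wu [HHW25] achieved perfect truthfulness in the batch setting. Gokul, Hartline, Hu, Ullman and Wu [GHH+26] ruled it out in the sequential setting, and gave a measure whose truthfulness factor is $1+\exp(-T^{\Omega(1)})$. That factor is smaller than ours, but their measure has distortion $\Omega(\sqrt T)$ at horizon $T$. It charges at least $T$ times as much for $T$ fair coins as for one, while the smooth calibration errors differ by a factor of $\Theta(\sqrt T)$.

**Martingales and online learning.** The UMD property is classical [Bur81, HNVW16, Pis16]. Foster, Rakhlin and Sridharan [FRS17] related it to regret bounds that scale with the empirical Rademacher complexity. Theirs is the closest use of it that we know. Sequential Rademacher complexity is developed in [RST15], and we use its sharp bound for Littlestone classes [ABD+21]. We also borrow Skorokhod embedding, the decomposition of Davis [Dav70], good-$\lambda$ inequalities [Bur73], and the insertion of intermediate $\sigma$-fields from decoupling proofs [McC89].

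**Proper scoring rules.** Proper scores have concave entropies [Sav71], and concavity means that information never hurts [DeG62]. Theorem 1.1 is an approximate version of this correspondence for an evaluator who sees forecasts only along the realized path. Lemma 7.1 adapts the competitive optimality of logarithmic code lengths [Cov91].

## 2 Preliminaries

**Sequential prediction.** An *instance* is a finitely supported distribution $\mathcal D$ over sequences $(s_1,c_1,x_1,\dots,s_T,c_T,x_T)$, for any horizon $T$. Here $s_t$ is a private signal, $c_t\in\mathcal X$ is a public context, and $x_t\in\{0,1\}$ is an outcome. The model of [HQYZ24] is the case without signals or contexts.

Let $\mathbb F_{t-1}$ be generated by everything that precedes $x_t$, and let $\mathbb F_T$ be generated by the whole sequence. Write $\mathbb E_{t-1}$ for conditional expectation given $\mathbb F_{t-1}$. A forecaster chooses *predictable*, that is $\mathbb F_{t-1}$-measurable, values $p_t\in[0,1]$. The truthful forecaster chooses $p_t^\star=\mathbb E_{t-1}[x_t]$. An instance $\mathcal D'$ *refines* $\mathcal D$ if $\mathcal D$ is obtained from it by deleting part of each signal.

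**Calibration measures.** A measure $\mathsf{CM}$ maps each transcript $(c_t,p_t,x_t)_{t\le T}$ to $[0,\infty]$. Let $\mathsf{err}^\star_{\mathsf{CM}}(\mathcal D)$ be its expectation under the truthful forecaster. Let $\mathsf{OPT}_{\mathsf{CM}}(\mathcal D)$ be the infimum of its expectation over all forecasters. The measure is *$\alpha$-truthful* if $\mathsf{err}^\star_{\mathsf{CM}}\le\alpha\,\mathsf{OPT}_{\mathsf{CM}}$ on every instance. This is $(\alpha,0)$-truthfulness in [HQYZ24].

Fix a finite-valued measure $\mathsf{CE}$, the error to be repaired, and put $H(\mathcal D)=\mathsf{err}^\star_{\mathsf{CE}}(\mathcal D)$.

**Definition 2.1 (Faithfulness, distortion and price).** A measure $\mathsf{CM}$ is *$C$-faithful* if $\mathsf{CM}\ge\mathsf{CE}$ on every transcript and $\mathsf{err}^\star_{\mathsf{CM}}\le C H$ on every instance. Its *distortion* $\operatorname{dist}(\mathsf{CM})$ is the infimum of all $\kappa\ge1$ for which some positive multiple of it satisfies
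$$H(\mathcal D)\le\mathsf{OPT}(\mathcal D)\le\mathsf{err}^\star(\mathcal D)\le\kappa H(\mathcal D)\qquad\text{for all }\mathcal D.\tag{1}$$
The *price of truthfulness* of $\mathsf{CE}$ is the infimum of the distortion over all measures.

If $\mathsf{CM}$ is $\alpha$-truthful and $C$-faithful, then $\alpha\,\mathsf{CM}$ satisfies (1) with $\kappa=\alpha C$. Conversely, if $\mathsf{CM}$ satisfies (1), then it is $\kappa$-truthful, and $\mathsf{CM}+\mathsf{CE}$ is $(\kappa+1)$-truthful and $(\kappa+1)$-faithful.

**Test families.** A *test family* is a set $\mathcal F$ of functions $f:\mathcal X\times[0,1]\to[-1,1]$, not all zero, that is closed under freezing the forecast. That is, if $f\in\mathcal F$ and $q\in[0,1]$, then $(c,p)\mapsto f(c,q)$ belongs to $\mathcal F$. Informally, an auditor who checks a group for calibration also checks it for overall bias. *Smooth multicalibration* for a class $\mathcal G$ uses the tests $g(c)w(p)$, where $g\in\mathcal G$ and $w:[0,1]\to[-1,1]$ is $1$-Lipschitz.

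On formal linear combinations of symbols $v(c,q)$, define
$$\Big\|\sum_t a_tv(c_t,q_t)\Big\|=\sup_{f\in\mathcal F}\Big|\sum_t a_tf(c_t,q_t)\Big|.$$
For a sequence $(z_t)$ of such combinations, write $\|\sum_t z_t\|_*=\max_j\|\sum_{t\le j}z_t\|$. Put $u(c)=v(c,1/2)$. Closure under freezing gives, for all $q,q_1,q_2,\dots$,
$$\Big\|\sum_t a_tv(c_t,q)\Big\|=\Big\|\sum_t a_tu(c_t)\Big\|\le\Big\|\sum_t a_tv(c_t,q_t)\Big\|.\tag{2}$$
In particular, $\|v(c,q)\|=\|u(c)\|\le1$.

Given a transcript, let $z_t=(x_t-p_t)v(c_t,p_t)$. With independent uniform $y_t\in\{0,1\}$ and $\sigma_t\in\{\pm1\}$, define
$$\mathsf{CE}_{\mathcal F}=\Big\|\sum_tz_t\Big\|_*,\qquad \mathsf{Sub}_{\mathcal F}=2\,\mathbb E_y\Big\|\sum_ty_tz_t\Big\|_*,\qquad R=\mathbb E_\sigma\Big\|\sum_t\sigma_tz_t\Big\|_*.$$
Write $2y_t=1+\sigma_t$. Convexity and the symmetry of $\sigma$ then give
$$\max\{\mathsf{CE}_{\mathcal F},R\}\le\mathsf{Sub}_{\mathcal F}\le\mathsf{CE}_{\mathcal F}+R.\tag{3}$$

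We write $\kappa(\mathcal F)$ for the price of $\mathsf{CE}_{\mathcal F}$. Note that this error scores the worst prefix. For the truthful forecaster the change is mild: by Doob's inequality, $H$ lies between the mean and twice the root mean square of the error of the full transcript. Remark A.1 shows why the change is needed.

**Complexity parameters.** All filtrations are finite unless stated otherwise.

**Definition 2.2.** The *UMD constant* $\beta(\mathcal F)\in[1,\infty]$ is the least $\beta$ such that
$$\mathbb E\Big\|\sum_t\lambda_t\xi_t\,v(c_t,q_t)\Big\|_*\le\beta\;\mathbb E\Big\|\sum_t\xi_t\,u(c_t)\Big\|_*$$
for every real martingale difference sequence $(\xi_t)$ and all predictable $c_t\in\mathcal X$, $q_t\in(0,1)$ and $\lambda_t\in[-1,1]$.

The *Rademacher constant* $\rho(\mathcal F)$ is the supremum of $n^{-1/2}\,\mathbb E\|\sum_{t\le n}\sigma_tv(c_t,q_t)\|$ over all $n$ and all *trees*, that is, choices of $(c_t,q_t)\in\mathcal X\times[0,1]$ as functions of $\sigma_{1:(t-1)}$.

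When the contexts are understood, we abbreviate $|\xi|_*=\|\sum_t\xi_tu(c_t)\|_*$. We use Davis's inequality [Dav70]: for real martingale differences, $\mathbb E\max_j|\sum_{t\le j}\xi_t|=\Theta\big(\mathbb E(\sum_t\xi_t^2)^{1/2}\big)$. All asymptotic notation hides universal constants.

## 3 Technical Overview

**Information is the only obstruction.** An informed forecaster can imitate an uninformed one. Under a truthful measure, therefore, information cannot greatly increase the honest penalty. Conversely, suppose that the linear constraints (1) are infeasible. Duality then produces a mixture of strategic transcripts that has the same law as an honest transcript. The identity of the mixture component is a signal that hurts.

**Signals implement martingale transforms.** Revealing an outcome in advance deletes that step from the honest error. A noisier signal also moves the forecast at which the step is tested. These two effects produce the parameters $\lambda_t$ and $q_t$ of Definition 2.2. A finite price thus gives the UMD inequality for Bernoulli random walks. We extend it to bounded martingales by embedding, and then to all martingales by a doubling argument.

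**Subsampling hides a copy of the honest error.** Whatever the forecaster reports, one of the two outcomes is at distance at least $1/2$ from the report. Consider the event that this outcome occurs and the step is sampled. Conditioning the signed residual on this event, and then averaging over the sample, gives a multiple of $x_t-p_t^\star$. Hence the honest error is an average of martingale transforms of *any* forecaster's randomly signed residuals, and one application of the UMD inequality compares the two.

## 4 Warmup: The Price of Truthfulness Is the Price of Information

We use the Mazur–Orlicz theorem [MO53]. Let $U$ be a real-valued sublinear functional on a vector space $V$, and let $(\mu_i,h_i)$ be any family in $V\times\mathbb R$. Suppose that $\sum_iw_ih_i\le U(\sum_iw_i\mu_i)$ for all finite nonnegative combinations. Then some linear functional $\Lambda\le U$ has $\Lambda(\mu_i)\ge h_i$ for all $i$.

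*Proof of Theorem 1.1.* Suppose that a measure satisfies (1) and that $\mathcal D'$ refines $\mathcal D$. The truthful forecaster for $\mathcal D$ can be run on $\mathcal D'$, so
$$H(\mathcal D')\le\mathsf{OPT}(\mathcal D')\le\mathsf{err}^\star(\mathcal D)\le\kappa H(\mathcal D).$$

Conversely, suppose that $H(\mathcal D')\le\kappa H(\mathcal D)$ for all refinements. We construct a measure satisfying (1) at each horizon $T$ separately.

Call a transcript *possible* if $|x_t-p_t|<1$ for all $t$. Let $V$ be the space of finitely supported signed measures on possible transcripts. Let $\mathcal H\subset V$ be the set of transcript laws of truthful forecasters. This set is convex, because the first signal can announce a mixture component. Every possible transcript has positive mass under some member of $\mathcal H$: fix its contexts and draw independent outcomes with means $p_t$. Therefore
$$U(\mu)=\inf\{\kappa\, w\,\mathbb E_Q[\mathsf{CE}]:\ w\ge0,\ Q\in\mathcal H,\ \mu\le wQ\}$$
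is finite, nonnegative and sublinear.

Consider finitely many pairs of an instance $\mathcal D_i$ and a forecaster $\mathcal A_i$, with transcript laws $Q_i\in V$ and weights $w_i>0$. We claim that
$$\sum_iw_iH(\mathcal D_i)\le U\Big(\sum_iw_iQ_i\Big).\tag{4}$$
Suppose that $\sum_iw_iQ_i\le wQ$ with $Q\in\mathcal H$. The difference is a nonnegative combination of point masses. Each point mass is the transcript law of some forecaster on a deterministic instance. Adding these pairs can only increase the left side of (4). After rescaling, we may assume $w=1$ and $\sum_iw_iQ_i=Q$.

Define $\mathcal D'$ by drawing $i$ with probability $w_i$ and running $\mathcal A_i$ on $\mathcal D_i$. Its signal at time $t$ is $(i,s_t,p_t)$. Since $p_t$ is determined by the rest of the history, $H(\mathcal D')=\sum_iw_iH(\mathcal D_i)$.

Let $\mathcal D$ retain only the part $p_t$ of each signal. Its signals, contexts and outcomes have law $Q$. Because $Q\in\mathcal H$, the tower property gives
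$$\mathbb E_Q[x_t\mid p_{1:t},c_{1:t},x_{1:(t-1)}]=p_t.$$
Thus $H(\mathcal D)=\mathbb E_Q[\mathsf{CE}]$, and $H(\mathcal D')\le\kappa H(\mathcal D)$ proves (4).

Apply the Mazur–Orlicz theorem to all pairs $(Q_i,H(\mathcal D_i))$. Set $\mathsf{CM}(\omega)=\Lambda(\delta_\omega)$ for possible transcripts $\omega$, and $\mathsf{CM}(\omega)=\infty$ otherwise. This is nonnegative, since $\Lambda(-\delta_\omega)\le U(-\delta_\omega)=0$. Every forecaster pays at least $H(\mathcal D)$ on $\mathcal D$. The truthful one, with law $Q$, pays $\Lambda(Q)\le U(Q)\le\kappa H(\mathcal D)$. ∎

## 5 Upper Bound the Distortion of Subsampling

Fix a test family with $\beta=\beta(\mathcal F)<\infty$.

**Lemma 5.1.** *Let $(\xi_t)_{t\le n}$ be martingale differences, and let $c_t,q_t,\lambda_t$ be as in Definition 2.2. Suppose that $\xi_t$ equals a predictable value $a_t$ on an event $A_t\in\mathbb F_t$, and that $\pi_t=\Pr[A_t\mid\mathbb F_{t-1}]\le1/2$. Then*
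$$\mathbb E\Big\|\sum_t\lambda_ta_t(\mathbf 1_{A_t}-\pi_t)\,v(c_t,q_t)\Big\|_*\le5\beta\,\mathbb E|\xi|_*.$$

*Proof.* Split step $t$ in two by first revealing whether $A_t$ occurs. The two martingale differences are
$$\eta_t=\frac{a_t(\mathbf 1_{A_t}-\pi_t)}{1-\pi_t}\qquad\text{and}\qquad\xi_t-\eta_t.$$
Give them the multipliers $\lambda_t(1-\pi_t)$ and $0$. By Definition 2.2, the left side of the lemma is at most
$$\beta\,\mathbb E\big[\,|\xi|_*+\max_t\|\eta_tu(c_t)\|\,\big].$$

Let $\delta_t=\|\xi_tu(c_t)\|$ and $m_t=\max_{s\le t}\delta_s$, with $m_0=0$. Note that $m_n\le2|\xi|_*$. On $A_t$ we have $\|\eta_tu(c_t)\|=\delta_t$. Off $A_t$ we have $|\eta_t|\le2\pi_t|a_t|\le\mathbb E_{t-1}|\xi_t|$, because $\xi_t$ has conditional mean zero. In that case $\|\eta_tu(c_t)\|\le\mathbb E_{t-1}[m_t]$. Hence
$$\max_t\|\eta_tu(c_t)\|\le m_n+\sum_t\mathbb E_{t-1}[m_t-m_{t-1}].$$
The right side has expectation $2\,\mathbb E m_n\le4\,\mathbb E|\xi|_*$. ∎

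Let $H_0(\mathcal D)=\mathbb E\|\sum_t(x_t-p_t^\star)u(c_t)\|_*$. Put $q_t=p_t^\star$ if $p_t^\star\in(0,1)$, and $q_t=1/2$ otherwise. In the second case $x_t-p^\star_t=0$. So (2) and Definition 2.2 give $H_0\le H\le\beta H_0$.

**Theorem 5.2.** *On every instance, every forecaster satisfies $\mathbb E R\ge H/(20\beta)$, and the truthful forecaster satisfies $\mathbb ER\le20\beta H_0$. Consequently,*
$$\frac{H}{20\beta}\le\mathsf{OPT}_{\mathsf{Sub}_{\mathcal F}}\le\mathsf{err}^\star_{\mathsf{Sub}_{\mathcal F}}\le21\beta H_0\le21\beta H.$$

*Proof.* Enlarge $\mathbb F_t$ by the independent signs $\sigma_{1:t}$.

*Any forecaster.* Take $\xi_t=\sigma_t(x_t-p_t)$, so that $\mathbb E|\xi|_*\le\mathbb ER$ by (2). Let $o_t=\mathbf 1[p_t\le1/2]$, and set
$$A_t=\{x_t=o_t,\ \sigma_t=1\},\qquad a_t=o_t-p_t,\qquad\lambda_t=\frac{2o_t-1}{2a_t}.$$
Then $\pi_t\le1/2$. Also $|a_t|\ge1/2$, so $|\lambda_t|\le1$. Averaging over $\sigma$ alone gives
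$$\mathbb E_\sigma\big[\lambda_ta_t(\mathbf 1_{A_t}-\pi_t)\big]=\frac{2o_t-1}{4}\big(\mathbf 1[x_t=o_t]-\Pr[x_t=o_t\mid\mathbb F_{t-1}]\big)=\frac{x_t-p_t^\star}{4}.$$
The vectors $v(c_t,q_t)$ do not depend on $\sigma$. Jensen's inequality and Lemma 5.1 therefore give $H/4\le5\beta\,\mathbb ER$.

*The truthful forecaster.* Take $\xi_t=x_t-p_t^\star$. For $o\in\{0,1\}$ and $e\in\{\pm1\}$, the event $\{x_t=o,\ \sigma_t=e\}$ has a conditional probability $\pi_t^o\le1/2$ that does not depend on $e$. Hence
$$\sigma_t(x_t-p_t^\star)=\sum_{o,e}e\,(o-p_t^\star)\big(\mathbf 1[x_t=o,\ \sigma_t=e]-\pi_t^o\big).$$
Four applications of Lemma 5.1 give $\mathbb ER\le20\beta H_0$.

The last claim follows from (3) and $H_0\le H\le\beta H_0$. ∎

**Remark 5.3.** Suppose that only the full subsample is scored, instead of its worst prefix. By Lévy's maximal inequality, the resulting measure lies between $R/2$ and $\mathsf{Sub}_{\mathcal F}$, so its distortion is at most $840\beta^2$. For Lipschitz tests without contexts, this measure is twice the SSCE.

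For smooth multicalibration, the identity $w(q)=w(0)+\int_0^1w'(r)\mathbf 1[q>r]\,dr$ gives
$$\Big\|\sum_ta_tv(c_t,q_t)\Big\|\le\Big\|\sum_ta_tu(c_t)\Big\|+\int_0^1\Big\|\sum_ta_t\mathbf 1[q_t>r]\,u(c_t)\Big\|\,dr.\tag{5}$$
So the UMD constant is within a factor of $2$ of that of the class $\mathcal G$ alone. The constant tests have $\beta=O(1)$ by Davis's inequality. This recovers the truthfulness of the SSCE.

## 6 Lower Bound the Price of Truthfulness

A *walk instance* with parameter $r\in(0,1)$ has no signals, and its contexts are functions of past outcomes. Its outcomes are independent $\mathrm{Bernoulli}(r)$ bits up to a stopping time $\tau\le T$, and zeros afterwards. By (2), its honest error is $H=\mathbb E\|\sum_{t\le\tau}(x_t-r)u(c_t)\|_*$.

**Theorem 6.1.** *Let $\kappa\ge1$. Suppose that $H(\mathcal D')\le\kappa H(\mathcal D)$ whenever $\mathcal D$ is a walk instance and $\mathcal D'$ refines it. Then $\beta(\mathcal F)\le1152\kappa$.*

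The next two lemmas assume the hypothesis of this theorem.

### 6.1 Random Walks

**Lemma 6.2.** *In a walk instance, let $\lambda_t\in[0,1]$ and $q_t$ be predictable, with $q_t$ between $r$ and $1/2$. Then*
$$\mathbb E\Big\|\sum_{t\le\tau}\lambda_t(x_t-r)v(c_t,q_t)\Big\|_*\le2\kappa\,\mathbb E\Big\|\sum_{t\le\tau}(x_t-r)u(c_t)\Big\|_*.$$

*Proof.* Assume $r\le q_t\le1/2$. The other case follows by exchanging the roles of the two outcomes. Put $a_t=\lambda_t\frac{1-r}{2(1-q_t)}\in[0,1]$.

Given the outcomes, draw the signals $s_t\in\{x_t,q_t\}$ for $t\le\tau$ independently, with
$$\Pr[s_t=q_t\mid x]=\begin{cases}a_t,&x_t=1,\\[2pt] a_t\dfrac{r(1-q_t)}{(1-r)q_t},&x_t=0.\end{cases}$$
The second value is at most $a_t$ because $r\le q_t$. By Bayes' rule, the truthful forecast in this refinement $\mathcal D'$ is $s_t$. Checking both values of $x_t$ gives
$$\mathbb E\big[(x_t-s_t)v(c_t,s_t)\mid x\big]=a_t\frac{1-q_t}{1-r}(x_t-r)v(c_t,q_t)=\frac{\lambda_t}2(x_t-r)v(c_t,q_t).$$
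By Jensen's inequality, the left side of the lemma is at most $2H(\mathcal D')\le2\kappa H(\mathcal D)$. ∎

These signals could instead be drawn in advance, one for each history. Conditioning on them expresses $\mathcal D$ as a mixture of signal-free instances with average honest error $H(\mathcal D')$. Our lower bounds therefore hold even if (1) is required only of signal-free instances.

### 6.2 Bounded Martingales

**Lemma 6.3.** *In the setting of Definition 2.2, if $|\xi|_*\le b$ always, then*
$$\mathbb E\Big\|\sum_t\lambda_t\xi_tv(c_t,q_t)\Big\|_*\le8\kappa b.$$

*Proof.* Split the multipliers into four parts, according to the sign of $\lambda_t$ and whether $q_t\le1/2$. In each part, set $q_t=1/2$ wherever the multiplier vanishes. By symmetry, it suffices to prove the bound $2\kappa b$ when $\lambda_t\ge0$ and $q_t\le1/2$. Let $r>0$ be the smallest value that any $q_t$ takes.

Condition on $\mathbb F_0$. Insert intermediate $\sigma$-fields, repeating $(c_t,q_t,\lambda_t)$, so that each step splits every atom into at most two. The new partial sums of $\xi_tu(c_t)$ are conditional expectations of the old ones, so they remain bounded by $b$. The quantity to be bounded can only increase. The martingale is now a binary tree, say of depth $n$.

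Fix a large $\theta$ and traverse this tree using $\mathrm{Bernoulli}(r)$ bits, as follows.

- Suppose that the increment at the current node takes the values $-a<0<a'$. Draw bits with that node's parameters $(c,q,\lambda)$ until their centered sum leaves $(-\theta a,\theta a')$. Then move to the corresponding child.
- If the increment is zero, choose the child with the correct probability by an independent coin, drawn in advance.

Each overshoot is less than $1$. By optional stopping, the upper exit has probability $a/(a+a')+o(1)$ as $\theta\to\infty$. Hence the law of the traversed path converges to its law under the martingale.

At every moment, the running sum of $(x-r)u(c)$ is within distance $n$ of $\theta$ times a convex combination of values of the martingale $\sum_t\xi_tu(c_t)$. Its norm is therefore at most $\theta b+n$. Whenever a node is completed, the running sum of $\lambda(x-r)v(c,q)$ is within distance $n$ of $\theta$ times the corresponding partial sum of $\lambda_t\xi_tv(c_t,q_t)$.

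Given the coins, the traversal ends at an almost surely finite stopping time. Truncate it at time $T$, apply Lemma 6.2, and let $T\to\infty$ by monotone convergence. Averaging over the coins gives
$$\theta\;\mathbb E_{\text{path}}\Big\|\sum_t\lambda_t\xi_tv(c_t,q_t)\Big\|_*-n\le2\kappa(\theta b+n).$$
Divide by $\theta$ and let $\theta\to\infty$. ∎

### 6.3 General Martingales

The following is the standard argument based on Davis's decomposition. We state it in a form that Appendix A also uses.

**Lemma 6.4.** *Fix a filtration of length $n$ and predictable contexts. Let $\Gamma$ be a random seminorm on $\mathbb R^n$, and let $C_0>0$ satisfy the following conditions.*

1. *For all $a\in\mathbb R^n$, $\Gamma(a)\le C_0\sum_t\|a_tu(c_t)\|$.*
2. *If martingale differences $\xi$ satisfy $\xi_1=\dots=\xi_j=0$ and $|\xi|_*\le b$ always, then $\mathbb E[\Gamma(\xi)\mid\mathbb F_j]\le C_0b$.*

*Then $\mathbb E\Gamma(\xi)\le144\,C_0\,\mathbb E|\xi|_*$ for all martingale differences $\xi$.*

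*Proof.* Define $\delta_t$ and $m_t$ as in Lemma 5.1. Separate the large jumps by setting
$$\zeta_t=\xi_t\mathbf 1[\delta_t>2m_{t-1}],\qquad\xi_t''=\zeta_t-\mathbb E_{t-1}\zeta_t,\qquad\xi_t'=\xi_t-\xi_t''.$$
We have $\|\zeta_tu(c_t)\|\le2(m_t-m_{t-1})$. Hence $J=\sum_t\|\xi''_tu(c_t)\|$ satisfies $\mathbb EJ\le4\,\mathbb Em_n\le8\,\mathbb E|\xi|_*$. By the first condition, $\mathbb E\Gamma(\xi'')\le8C_0\,\mathbb E|\xi|_*$.

Since $\xi_t'$ is the centering of $\xi_t-\zeta_t$, we have $\|\xi_t'u(c_t)\|\le4m_{t-1}$. The process
$$h_t=\Big\|\sum_{s<t}\xi_s'u(c_s)\Big\|_*+4m_{t-1}$$
is predictable and nondecreasing, and it bounds the partial sums of $\xi'_su(c_s)$ through time $t$. Moreover $h_n\le9|\xi|_*+J$, so $\mathbb Eh_n\le17\,\mathbb E|\xi|_*$.

For $k\in\mathbb Z$, let epoch $k$ be the interval $\{t:2^{k-1}<h_t\le2^k\}$. The restriction $\xi^{(k)}$ of $\xi'$ to this epoch is a martingale difference sequence with $|\xi^{(k)}|_*\le2^{k+1}$. The event that the epoch starts at time $j+1$ lies in $\mathbb F_j$. Apply the second condition to $\xi^{(k)}$ times the indicator of this event, and sum over $j$. This gives
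$$\mathbb E\Gamma(\xi^{(k)})\le C_02^{k+1}\Pr[h_n>2^{k-1}].$$
Steps with $h_t=0$ contribute nothing, by the first condition. Summing over $k$ gives $\mathbb E\Gamma(\xi')\le8C_0\,\mathbb Eh_n\le136\,C_0\,\mathbb E|\xi|_*$. ∎

*Proof of Theorem 6.1.* Apply Lemma 6.4 with $\Gamma(a)=\|\sum_t\lambda_ta_tv(c_t,q_t)\|_*$ and $C_0=8\kappa$. The first condition follows from $\|v(c,q)\|=\|u(c)\|$. The second is Lemma 6.3, applied on each atom of $\mathbb F_j$. ∎

*Proof of Theorem 1.2.* Theorems 1.1 and 6.1 give $\beta(\mathcal F)\le1152\,\kappa(\mathcal F)$. By Theorem 5.2 and (3), the measure $\mathsf{Sub}_{\mathcal F}$ has distortion at most $420\beta^2$, is $420\beta^2$-truthful, and is $21\beta$-faithful. An $\alpha$-truthful, $C$-faithful measure gives $\beta\le1152\,\alpha C$. Appendix A.3 shows that the square is necessary. ∎

## 7 Near-Perfect Truthfulness

Assume that $1\in\mathcal F$ and $\rho=\rho(\mathcal F)<\infty$. Then $\rho\ge1$. For $K\ge4$, define the truncated logarithmic loss and its running total:
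$$\ell(x,p)=\min\{K,\,-\ln(1-|x-p|)\}\ \ge\ |x-p|,\qquad L_t=\sum_{s\le t}\ell(x_s,p_s).$$
Write $L=L_T$, and use a star for the truthful forecaster. Let
$$\varphi(a)=\frac{\sqrt K}2\int_K^\infty\min\{a,\theta\}\,\theta^{-3/2}\,d\theta=\begin{cases}a,&a\le K,\\2\sqrt{Ka}-K,&a>K.\end{cases}\tag{6}$$
Our measure is
$$\mathsf{CM}_K=\max\{\mathsf{CE}_{\mathcal F},\ \rho\,\varphi(L)\}.$$
We show that the second term is nearly truthful, and that the first term adds little to it under honest reporting.

**Lemma 7.1.** *Every forecaster satisfies $\mathbb E\varphi(L^\star)\le\frac{K+1}{K-2}\,\mathbb E\varphi(L)$.*

*Proof.* Let $\eta=e^{-K}$, $\mu_t=\min\{p_t^\star,1-p_t^\star\}$ and $g_t=\min\{\eta,\mu_t\}$. Write $p(x)$ for the probability that a forecast $p$ assigns to $x$. Then
$$\mathbb E_{t-1}\,e^{\ell(x_t,p_t^\star)-\ell(x_t,p_t)}=\sum_{x}\min\{1,p_t^\star(x)/\eta\}\max\{p_t(x),\eta\}\le1+g_t.$$
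Indeed, the sum is convex in $p_t$, so it suffices to check $p_t\in\{0,1\}$. If $\mu_t\ge\eta$, both values are $1+\eta$. Otherwise they are $1+\mu_t$ and $\eta+\mu_t/\eta\le1+\mu_t$.

We also have $\mathbb E_{t-1}\ell(x_t,p_t^\star)\ge Kg_t$. If $\mu_t<\eta$, this holds because the rarer outcome costs $K$. Otherwise the left side is the binary entropy of $\mu_t$, which is at least $\eta\ln(1/\eta)$.

Put $G_t=\sum_{s\le t}g_s$. Then $W_t=\exp(L_t^\star-L_t-G_t)$ is a supermartingale with $W_0=1$. Fix $\theta\ge K$, and let $\tau$ be the first time that $L_t^\star\ge\theta$, or $T$ if there is none. We claim that
$$\min\{L^\star,\theta\}-\min\{L,\theta\}\le G_\tau+W_\tau-1+\mathbf 1[L_\tau\ge\theta].$$
If $L_\tau\ge\theta$, the left side is nonpositive and the right side is nonnegative. Otherwise the left side is at most $L_\tau^\star-L_\tau=G_\tau+\ln W_\tau$.

Now take expectations, using $\mathbb EW_\tau\le1$ together with
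$$\mathbb EG_\tau\le\frac{\mathbb EL_\tau^\star}K\le\frac2K\,\mathbb E\min\{L^\star,\theta\},\qquad\Pr[L_\tau\ge\theta]\le\frac1K\,\mathbb E\min\{L,\theta\}.$$
This gives $(K-2)\,\mathbb E\min\{L^\star,\theta\}\le(K+1)\,\mathbb E\min\{L,\theta\}$. Integrate using (6). ∎

**Lemma 7.2.** *For every instance and every stopping time $\tau\le T$,*
$$\mathbb E\Big\|\sum_{t\le\tau}(x_t-p_t^\star)v(c_t,p_t^\star)\Big\|_*^2\le18^3\rho^2\,\mathbb EL_\tau^\star.$$

*Proof.* We first extend the definition of $\rho$ beyond trees. Let $v_t=v(c_t,q_t)$ be predictable. Let $\zeta_t\in\{0,\pm1\}$ be martingale differences, at most $n$ of which are nonzero. Then
$$\mathbb E\Big\|\sum_t\zeta_tv_t\Big\|\le\rho\sqrt n.\tag{7}$$
To see this, let $V_j(z)$ be the supremum of $\mathbb E\|z+\sum_{i\le j}\sigma_iv(c_i,q_i)\|$ over trees of depth $j$. We have $V_j(z)\ge\|z\|$ and $V_j(z)\ge\frac12\big(V_{j-1}(z+v_t)+V_{j-1}(z-v_t)\big)$. Hence $V_{n-\sum_{s\le t}|\zeta_s|}(\sum_{s\le t}\zeta_sv_s)$ is a supermartingale. It starts at $V_n(0)\le\rho\sqrt n$, which proves (7).

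Given a sample from the instance, draw independent $x_t'\sim\mathrm{Bernoulli}(p_t^\star)$, and add $x'_{1:t}$ to $\mathbb F_t$. Put
$$\zeta_t=(x_t-x_t')\mathbf 1[t\le\tau],\qquad Y=\Big\|\sum_t\zeta_tv(c_t,p_t^\star)\Big\|_*,\qquad N=\sum_t|\zeta_t|.$$
By Jensen's inequality, the left side of the lemma is at most $\mathbb EY^2$. Also $\mathbb EN=\mathbb E\sum_{t\le\tau}|x_t-p_t^\star|\le\mathbb EL_\tau^\star$.

For $\theta>0$, let $n=\lfloor(\theta/(18\rho))^2\rfloor$. We claim that
$$\Pr[Y>3\theta,\ N\le n]\le\tfrac1{18}\Pr[Y>\theta].$$
If $\theta<1$, then $n=0$ and the event on the left is empty. Otherwise, when the norm of the running sum first exceeds $\theta$, it is at most $2\theta$. Restart the sum at that time. Stop it when its norm exceeds $\theta$ or when $n$ nonzero terms have occurred. By (7) and Markov's inequality, the norm exceeds $\theta$ with conditional probability at most $1/18$. This proves the claim.

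Integrating the claim against $2\theta\,d\theta$ gives
$$\tfrac19\,\mathbb EY^2\le\tfrac1{18}\,\mathbb EY^2+18^2\rho^2\,\mathbb EN,$$
and the lemma follows. ∎

*Proof of Theorem 1.4.*

*Truthfulness.* If $L\le K$, then $\mathsf{CE}_{\mathcal F}\le L\le\rho\varphi(L)$. If $L>K$, then $\varphi(L)\ge\sqrt{KL}$. Using $(a-b)_+\le a^2/(4b)$, we obtain
$$\mathsf{CM}_K-\rho\varphi(L)\le\frac{\mathsf{CE}_{\mathcal F}^2\,\mathbf 1[L>K]}{4\rho\sqrt{KL}}\le\frac1{8\rho\sqrt K}\int_K^\infty\mathsf{CE}_{\mathcal F}^2\,\mathbf 1[L<\theta]\,\theta^{-3/2}\,d\theta.$$
For the truthful forecaster, apply Lemma 7.2 with the stopping time from Lemma 7.1. This gives
$$\mathbb E\big[\mathsf{CE}_{\mathcal F}^2\,\mathbf 1[L^\star<\theta]\big]\le2\cdot18^3\rho^2\,\mathbb E\min\{L^\star,\theta\}.$$
By (6),
$$\mathsf{err}^\star_{\mathsf{CM}_K}\le\Big(1+\frac{18^3}{2K}\Big)\rho\,\mathbb E\varphi(L^\star).\tag{8}$$
Every forecaster pays at least $\rho\,\mathbb E\varphi(L)$. Lemma 7.1 therefore shows that $\mathsf{CM}_K$ is $(1+O(1/K))$-truthful.

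*Faithfulness.* Let $B_t=\sum_{s\le t}(x_s-p_s^\star)^2$. We have
$$\mathbb E_{t-1}\ell(x_t,p_t^\star)\le(K+1)\mu_t\le4K\,\mathbb E_{t-1}(x_t-p_t^\star)^2.$$
For $\theta\ge K$, let $\nu$ be the first time that $KB_t\ge\theta$, or $T$ if there is none. Then
$$\mathbb E\min\{L^\star,\theta\}\le\mathbb EL_\nu^\star+\theta\Pr[KB_T\ge\theta]\le9\,\mathbb E\min\{KB_T,\theta\}.$$
By (6), $\mathbb E\varphi(L^\star)\le9\,\mathbb E\varphi(KB_T)\le18K\,\mathbb E\sqrt{B_T}$. This is $O(K)\,H$ by Davis's inequality, since $1\in\mathcal F$. Together with (8), it shows that $\mathsf{CM}_K$ is $O(\rho K)$-faithful. Take $K=\Theta(1/\varepsilon)$.

*The lower bound.* Let $\mathsf{CM}$ be $(1+\varepsilon)$-truthful and $C$-faithful. Consider a single $\mathrm{Bernoulli}(p)$ outcome at a fixed context. Here $\mathsf{CE}_{\mathcal F}(x,q)=|x-q|$ and $H=2p(1-p)$. The honest penalty is
$$h(p)=p\,\mathsf{CM}(1,p)+(1-p)\,\mathsf{CM}(0,p).$$
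Let $a=\liminf_{p\to0}h(p)/p\le2C$, and take a sequence $q\to0$ that attains this limit. Along it, $\mathsf{CM}(0,q)\to0$. Since $\mathsf{CM}(0,q)\ge q$, we also have $\limsup\mathsf{CM}(1,q)\le a-1$.

Reporting these values $q$ shows that $\mathsf{OPT}\le p(a-1)$ for every fixed $p$. Hence $a\le(1+\varepsilon)(a-1)$, which gives $2C\ge a\ge1/\varepsilon$. ∎

## 8 Discussion

Up to squaring, no design improves on subsampling, and whether subsampling succeeds is decided by a martingale inequality for the tests. Two questions remain.

**Near-perfect truthfulness for all UMD families?** Theorem 1.4 needs $\rho<\infty$. Linear tests on $\ell_p$ with $1<p<2$ have a finite price although $\rho=\infty$. We do not know whether every family of finite price has faithful measures with truthfulness factors arbitrarily close to $1$.

**More than two outcomes?** The proof of Theorem 1.1 applies to any finite outcome space. The signals of Lemma 6.2 use the fact that there are only two outcomes. Is subsampling still universal, with constants that do not depend on the number of outcomes?

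## Appendix A: Taxonomy of Calibration Errors

We prove Theorem 1.3, the entries of Table 1, and the last claim of Theorem 1.2.

### A.1 Calibration Without Contexts

Here $\|\sum_ta_tu\|=|\sum_ta_t|$. Consider a tree of depth $n$. Its steps with $q_t\in(0,1)$ contribute at most $\beta\,\mathbb E\max_j|\sum_{t\le j}\sigma_t|\le2\beta\sqrt n$. Its steps with $q_t=0$ contribute at most $\sqrt n$, as do those with $q_t=1$. Thus $\rho\le4\beta$. Theorem 1.2 gives $\beta=O(\kappa)$, and Theorem 1.4 gives $\kappa=O(\rho)$. So all three parameters have the same order.

Let $\alpha$ be the best truthfulness factor of $\mathsf{Sub}_{\mathcal F}$. Let $\mathsf{Sub}_1\le\mathsf{Sub}_{\mathcal F}$ be the subsampled error for the constant tests. By Theorem 5.2, the honest and optimal penalties under $\mathsf{Sub}_1$ are both $\Theta(H_0)$. Since $\mathsf{err}^\star_{\mathsf{Sub}_{\mathcal F}}\le21\beta H_0$, we get $\alpha=O(\beta)$.

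Conversely, the two measures agree on the truthful transcripts of a walk instance $\mathcal D$. Every refinement $\mathcal D'$ therefore satisfies
$$H(\mathcal D')\le\mathsf{err}^\star_{\mathsf{Sub}_{\mathcal F}}(\mathcal D')\le\alpha\,\mathsf{err}^\star_{\mathsf{Sub}_{\mathcal F}}(\mathcal D)=O(\alpha)\,H(\mathcal D).$$
Theorem 6.1 gives $\beta=O(\alpha)$. This proves the first part of Theorem 1.3.

It remains to compute $\rho$ for the first four rows of Table 1.

- For Lipschitz tests, (5) gives $\rho\le2$.
- For the constants together with the unit ball of a kernel space with $k(p,p)\le1$, orthogonality of martingale differences gives $\rho\le2$.
- For $m$ bins, Cauchy–Schwarz gives $\rho\le\sqrt m$. One step in each bin attains this value.
- For $m\ge2$ thresholds, the sub-Gaussian maximal inequality gives $\rho=O(\sqrt{\log m})$. Binary search for $n=\lfloor\log_2m\rfloor$ steps finds a threshold that selects exactly the steps with $\sigma_t=1$. Hence $\rho\ge\sqrt n/2$.
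- The tests of the ECE and of step calibration include all thresholds, so $\rho=\infty$.

### A.2 Multicalibration and the Littlestone Dimension

Let $\mathcal G\subseteq\{0,1\}^{\mathcal X}$ contain the constant $1$. Its Littlestone dimension $d$ is the largest depth of a complete binary tree of contexts in which the labels along every path agree with some $g\in\mathcal G$. Let $k\ge1$ be its VC dimension.

The $n$-step sequential Rademacher complexity of $\mathcal G$ is $O(\sqrt{dn})$ [ABD+21]. By (5) and (7), smooth multicalibration has $\rho=O(\sqrt d)$. Theorem 1.4 then gives $\kappa=O(\sqrt d)$.

For the lower bound we use two instances.

**The tree instance.** Follow a shattered tree of depth $n\le d$ using fair outcomes. Some group has $g(c_t)=x_t$ for all $t$, so $H\ge n/4$. The classical VC bound on Rademacher complexity and Lévy's inequality give $R=O(\sqrt{kn})$. By Theorem 5.2, $\beta=\Omega(\sqrt{n/k})$.

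**The stopped-walk instance.** Take $k$ shattered contexts. On them, the seminorm lies between half the $\ell_1$ norm of the coefficients and their full $\ell_1$ norm. Visit the contexts in turn. At context $i$, draw fair outcomes until the walk $S_i=\sum(2x_t-1)$ hits $1$ or $-k$, or until a large time limit is reached. Let $\tau_i$ be the number of these steps. Pad the horizon with zeros.

Each walk has mean zero and ends at a value of at most $1$. Its final absolute value therefore has mean at most $2$. Only one walk is active at a time, and its absolute value is at most $k$. Thus $H\le(2k+k)/2$.

On the other hand, the unrestricted walk reaches $-j$ before $1$ with probability $1/(j+1)$. For a large time limit, $\mathbb E\max|S_i|=\Omega(\log k)$. Davis's inequality gives $\mathbb E\sqrt{\tau_i}=\Omega(\log k)$. By Khintchine's inequality, the truthful forecaster has
$$\mathbb ER=\Omega\Big(\sum_i\mathbb E\sqrt{\tau_i}\Big)=\Omega(k\log k).$$
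By Theorem 5.2, $\beta=\Omega(\log k)$.

Together, the two instances give
$$\kappa=\Omega\big(\max\{\log k,\sqrt{d/k}\}\big)=\Omega(\log d).$$
If $k$ or $d$ is infinite, arbitrarily large shattered sets or trees give $\kappa=\infty$.

**Both bounds are attained.** The $N=2^d$ initial segments of $[2^d-1]$ have VC dimension $1$ and Littlestone dimension $d$. Their price is therefore $\Theta(\sqrt d)$. Since $d\le\log_2N$ for every class of $N$ groups, this also gives the last row of Table 1.

For the other extreme we combine measures across a partition of the contexts. Let $H_i$ be the honest error on the steps in part $i$, so that $H\le\sum_iH_i$. Suppose that part $i$ has a measure satisfying (1) with factor $\kappa_i$. Apply it after replacing all other steps by dummy steps with $p=x=0$. The deleted information acts as a signal, so (1) still holds with $H_i$ in place of $H$. The sum of these measures satisfies
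$$H\le\mathsf{OPT}\le\mathsf{err}^\star\le\sum_i\kappa_iH_i.\tag{9}$$

Now let $\mathcal G$ consist of all subsets of $[k]$, so that $d=k$. Partition the contexts into singletons. Each part is an instance of smooth calibration, which has $\kappa_i=O(1)$ and UMD constant $O(1)$. Hence the right side of (9) is $O(\mathbb E\,\Gamma(x-p^\star))$, where
$$\Gamma(a)=\sum_{i}\max_j\Big|\sum_{t\le j:\,c_t=i}a_t\Big|.$$

We apply Lemma 6.4, whose first condition is immediate. For the second, suppose that $|\xi|_*\le b$. The coordinate martingales $M^i$ then satisfy $\sum_i|M_j^i|\le2b$ for all $j$. Doob's weak inequality gives
$$\mathbb E\max_j|M_j^i|\le\frac{2b}k+\int_{2b/k}^{2b}\frac{\mathbb E|M_n^i|}\theta\,d\theta.$$
Summing over $i$ gives $\mathbb E\Gamma(\xi)\le2b(1+\ln k)$. The same bound holds on each atom of the filtration before the martingale starts. Lemma 6.4 now yields $\mathbb E\,\Gamma(x-p^\star)=O(\log k)\,H$. The price is therefore $\Theta(\log k)$.

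### A.3 The Square Is Necessary

For an integer $a\ge2$, let $k=2^a$ and $d=a^2$. Let the contexts be the disjoint union of $[k]$ and an ordered set $Y$ of size $2^d-1$. Let the groups be all unions of a subset of $[k]$ with an initial segment of $Y$.

Each of the two parts has price $\Theta(a)$, and each part's honest error is at most $H$. By (9), the whole family has price $\kappa=\Theta(a)$.

On the stopped-walk instance in $[k]$, we have $\mathsf{err}^\star_{\mathsf{Sub}}\ge\mathbb ER=\Omega(a)\,H$.

Next take the tree instance in $Y$, and use the cancellation device of [HQYZ24]. After each fair outcome, repeat its context with a deterministic $0$ and a deterministic $1$. We still have $H\ge d/4$. A strategic forecaster predicts $1/2$ on the fair outcome and on the deterministic outcome opposite to it, and predicts the remaining outcome exactly. Then $\mathsf{CE}_{\mathcal F}\le1/2$ and $R=O(\sqrt d)$. By (3), $\mathsf{OPT}_{\mathsf{Sub}}=O(H/a)$.

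Any rescaling that satisfies (1) on both instances needs a factor of $\Omega(a^2)=\Omega(\kappa^2)$.

### A.4 Linear Tests

Let $\mathcal X$ be the unit ball of a nonzero Banach space $E$, and let $\mathcal G$ be the unit ball of its dual. Then $\|\sum_ta_tu(c_t)\|=\|\sum_ta_tc_t\|_E$.

We use the following classical characterization; see [HNVW16, Chapters 3–4] and [Pis16, Chapter 5]. The space $E$ is UMD if and only if, for some constant $C$,
$$\mathbb E\Big\|\sum_t\lambda_tz_t\Big\|_*\le C\,\mathbb E\Big\|\sum_tz_t\Big\|_*$$
for all $E$-valued martingale differences $z_t$ and all predictable $\lambda_t\in[-1,1]$. Moreover, it suffices to check dyadic martingales.

The vectors $\xi_tc_t$ are $E$-valued martingale differences, and every dyadic martingale has differences of this form. Hence $\beta(\mathcal G)<\infty$ exactly when $E$ is UMD. Remark 5.3 and Theorem 1.2 give the third part of Theorem 1.3.

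**Remark A.1.** If the benchmark error scored only the full transcript, even smooth calibration would have infinite price. A single stopped walk from Appendix A.2 has honest final error at most $1$ in expectation. Reveal each outcome in advance, independently with probability $1/2$. By Khintchine's inequality, the expected honest final error becomes $\Omega(\mathbb E\sqrt{\tau_1})=\Omega(\log k)$. Now apply Theorem 1.1 and let $k\to\infty$.
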